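# Error Feedback and Lazy Aggregation on Convex Problems: Tight Guarantees without Bounded Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Error Feedback 21 (EF21) and its relatives are standard ways to reduce communication in distributed optimization. Their behavior is well understood on nonconvex and on strongly convex objectives. On merely convex objectives, the available function-value bounds require a bounded domain or assume that the iterates stay bounded. This paper removes that requirement. For convex local functions and an arbitrary convex regularizer, we determine the exact range of step sizes in which EF21 converges. Throughout this range the last iterate has error $O(1/k)$, its squared stationarity residual is $O(1/k^2)$, and the iterates converge almost surely. The function-value bound has the optimal dependence on the compression level for this method. The guarantees extend to all three-point compressors, including lazy aggregation, and to MARINA. If only the average of the local functions is convex, EF21 can be polynomially slower than $1/k$ for every constant step size.

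## 1. Introduction

When a model is trained by many agents, sending their gradients to a server often costs more than computing them. We study this situation for the problem

$$
\min_{x\in\mathbb R^d}\ F(x):=f(x)+r(x),\qquad f:=\frac1n\sum_{i=1}^n f^{(i)}. \tag{1}
$$

Agent $i$ holds the smooth function $f^{(i)}$. The server holds the regularizer $r$, which may encode constraints. Messages to the server are compressed.

**Assumption 1.1 (Contractive compression).** There is an $\epsilon\in(0,1)$ such that the map $\mathcal C_k^{(i)}$ used by agent $i$ in round $k$ satisfies
$$\mathbb E\|z-\mathcal C_k^{(i)}(z)\|^2\le\epsilon\|z\|^2\quad\text{for all } z.$$
The maps of one round are independent of the past, but may be correlated across agents.

EF21 (Richtárik et al., 2021), in the proximal form of Fatkhullin et al. (2025), maintains an estimate $d_k^{(i)}$ of each local gradient.

> **Algorithm 1 (EF21).** Given $x_0\in\operatorname{dom}r$, a step size $\eta>0$ and initial estimates $d_0^{(i)}$, repeat for $k=0,1,\dots$
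> 1. The server forms $d_k=\frac1n\sum_i d_k^{(i)}$ and broadcasts $x_{k+1}=\operatorname{prox}_{\eta r}(x_k-\eta d_k)$.
> 2. Agent $i$ sends $m_k^{(i)}=\mathcal C_k^{(i)}\big(\nabla f^{(i)}(x_{k+1})-d_k^{(i)}\big)$ and sets $d_{k+1}^{(i)}=d_k^{(i)}+m_k^{(i)}$.

The initialization is *exact* if $d_0^{(i)}=\nabla f^{(i)}(x_0)$, and *compressed* if this vector first passes through a compressor.

Without compression, Algorithm 1 is the proximal gradient method. On convex problems that method converges, and its error is $O(1/k)$ with a constant governed by the initial distance $R=\|x_0-x_\star\|$ to a minimizer. To our knowledge, whether EF21 shares these properties has remained open, even for $r=0$.

Two partial answers exist. Makarenko et al. (2022) obtain the rate after assuming that the iterates are bounded. Islamov et al. (2025, Appendix C) point out the missing convex theory and prove a bound for projected EF21, which involves the size of the feasible set and a logarithmic factor.

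Berg Thomsen, Taylor and Dieuleveut (2026) recently found the optimal Lyapunov function of EF21 for smooth, strongly convex, unconstrained problems. It combines the squared gradient norm with the local estimation errors, and contains neither function values nor distances to the solution. We show that a function of this kind forces the compression errors to be *summable*, which is what the convex case requires.

### 1.1 Contributions

Table 1 compares our results with earlier ones. As in Berg Thomsen et al., tightness refers to the method under study and not to all algorithms that use compression.

| Reference | Method | Boundedness assumed | Function-value guarantee |
|---|---|---|---|
| Makarenko et al. (2022) | three-point compressors, including EF21 | iterates | $O(1/k)$, in terms of the assumed bound |
| Islamov et al. (2025) | projected EF21 | feasible set, of size $R_{\mathcal X}$ | $\tilde O\big(LR_{\mathcal X}^2/((1-\epsilon)k)\big)$ |
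| Gao et al. (2025) | EControl with dual averaging | none | $O\big(1/((1-\epsilon)k)\big)$ at a sampled virtual iterate |
| **This paper** | EF21 with any convex $r$ | **none** | $O\big(1/((1-\epsilon)k)\big)$ at the **last iterate** |

*Table 1: Guarantees for convex problems with exact local gradients.*

**Detailed contributions and outline.**

1. In Section 2.1, two counterexamples mark the limits of any positive result. One concerns the step size and the other the convexity of the local functions.
2. In Section 3.1, we extend the Lyapunov function of Berg Thomsen et al. to nonsmooth regularizers, with no loss in the step size.
3. In Section 3.2, we prove last-iterate rates and convergence of the iterates for a general class of gradient estimators.
4. In Section 3.3, we apply this result to specific methods. For EF21 we obtain a necessary and sufficient step-size condition, and a rate that is optimal up to an absolute constant.

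All results are proved in Appendix A. None relies on numerical evidence.

## 2. Background

### 2.1 Two Obstructions

Let $f^{(i)}$ be $L^{(i)}$-smooth with $L^{(i)}>0$, and put $L:=\frac1n\sum_iL^{(i)}$. The first example limits the step size.

**Proposition 2.1.** *Fix any $n$ and any constants $L^{(i)}$, and let*
$$\eta\ \ge\ \frac2L\cdot\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon}.$$
*There are convex $L^{(i)}$-smooth quadratics on $\mathbb R$ and a compressor satisfying Assumption 1.1 for which EF21, with $r=0$ and $x_0\neq x_\star$, approaches a nontrivial 2-cycle. This holds for both initializations.*

The second example shows that boundedness assumptions cannot be dropped on the strength of convexity of $f$ alone.

**Proposition 2.2.** *For all $\epsilon\in(0,1)$, $L>0$ and $\eta>0$ there are $\beta,\kappa>0$ with the following property. For every $N\ge1$ there exist two $L$-smooth quadratics whose average $f$ is convex with a unique minimizer, a starting point with $R>0$, and deterministic compressors satisfying Assumption 1.1, such that EF21 with $r=0$ and exact initialization gives*
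$$f(x_N)-f_\star\ge\kappa R^2N^{\beta-1},\qquad \|x_N-x_\star\|^2\ge\kappa R^2N^{\beta}.$$

A proof of the $O(1/k)$ rate must therefore use more about the local gradients than their Lipschitz continuity. The two propositions are proved in Appendices A.1 and A.2.

### 2.2 Related Work

The original analyses of EF21 and its proximal version concern nonconvex objectives and Polyak–Łojasiewicz conditions (Richtárik et al., 2021; Fatkhullin et al., 2025). The same holds for MARINA (Gorbunov et al., 2021) and for the three-point compressors of Richtárik et al. (2022). The latter class contains EF21 and a version of lazily aggregated gradients (LAG; Chen et al., 2018). Richtárik et al. (2024) showed that reweighting the agents in the analysis leads to the arithmetic mean of the smoothness constants, and we use that device.

Other algorithms do have convex guarantees without boundedness. EControl (Gao et al., 2024) adds an accumulator of past errors. Gao et al. (2025) combine it with dual averaging to treat (1), and their guarantee concerns a virtual iterate recovered in an uncompressed round. They allow stochastic gradients, which we do not, and they need convexity only of $f$. Proposition 2.2 shows that EF21 cannot match their rate under that weaker hypothesis.

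It is classical that the proximal gradient method tolerates summable errors (Combettes and Wajs, 2005; Schmidt et al., 2011). In those works summability is a hypothesis. Here it must be derived from the dynamics.

### 2.3 Assumptions and Notations

**Assumption 2.3.** The function $f$ is convex and $L$-smooth, $r$ is proper, closed and convex, and $F$ has a minimizer $x_\star$ with value $F_\star$.

We analyze the iteration
$$x_{k+1}=\operatorname{prox}_{\eta r}(x_k-\eta d_k) \tag{2}$$
from a deterministic point $x_0\in\operatorname{dom}r$. Write $\mathbb E_k$ for the expectation given the history up to and including $d_k$. This history determines $x_{k+1}$. Set
$$g_k:=\nabla f(x_k),\qquad e_k:=d_k-g_k,\qquad u_k:=\frac{x_k-x_{k+1}}{\eta},$$
$$\Delta_k:=g_{k+1}-g_k,\qquad c_k:=\langle\Delta_k,x_{k+1}-x_k\rangle .$$
The number $c_k$ measures the curvature of $f$ along step $k$. Cocoercivity and smoothness give
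$$\tfrac1L\|\Delta_k\|^2\le c_k\le L\eta^2\|u_k\|^2. \tag{3}$$

**Assumption 2.4 (Contracting estimator).** There are constants $A\in(0,1]$ and $B>0$, and an adapted sequence $G_k\ge\|e_k\|^2$ with $\mathbb EG_0<\infty$, such that
$$\mathbb E_kG_{k+1}\le(1-A)G_k+BLc_k. \tag{4}$$

Section 3.3 verifies this assumption for several methods when every $f^{(i)}$ is convex. We abbreviate
$$q:=\sqrt{B/A},\qquad \eta_{\max}:=\frac{2}{(1+2q)L},\qquad \gamma:=1-\frac{\eta}{\eta_{\max}}.$$

### 2.4 Methodology

A convex analysis of (2) has to control the term $\langle e_k,x_{k+1}-x_\star\rangle$. The usual Lyapunov function for EF21,
$$W_k:=F(x_k)-F_\star+\frac{G_k}{2L\sqrt{AB}},$$
shows only that the errors are square-summable. That does not prevent the iterates from drifting away.

We add a second Lyapunov function, built on a stationarity measure. Since $\nabla f$ need not vanish at a solution of (1), we replace $\frac12\|\nabla f(x)\|^2$ by
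$$
\mathcal D(x):=\max_{p\in\mathbb R^d}\Big\{\langle\nabla f(x),p\rangle+\frac{r(x)-r(x-tp)}{t}-\frac12\|p\|^2\Big\},\qquad t:=q\eta. \tag{5}
$$
Up to normalization, this is the quantity in the proximal Polyak–Łojasiewicz inequality of Karimi et al. (2016). What matters here is that it is evaluated at the scale $t=q\eta$, and not at the step size of the algorithm.

The maximizer in (5) is the gradient mapping
$$P(x):=\tfrac1t\big(x-\operatorname{prox}_{tr}(x-t\nabla f(x))\big),$$
which equals $\nabla f(x)$ when $r=0$. The maximand is 1-strongly concave and vanishes at $p=0$. Together with the subgradient inequality, this gives
$$
\mathcal D(x)\ge\tfrac12\|P(x)\|^2,\qquad \mathcal D(x)\le\tfrac12\|\nabla f(x)+\xi\|^2\quad\text{for all }\xi\in\partial r(x). \tag{6}
$$
Our second Lyapunov function is
$$V_k:=\mathcal D(x_k)+\frac{G_k}{2\sqrt{AB}}.$$

The proof bounds the tails of $\sum_j\mathbb EG_j$ by $\mathbb EV_k$, and the tails of $\sum_j\mathbb EV_j$ by $\mathbb EW_k$. Each bound gains one power of $k$, so $\sum_kk^2\,\mathbb E\|e_k\|^2$ is controlled by $\sum_k\mathbb EW_k$. The distance to $x_\star$ then controls this last sum in turn, and the two estimates close.

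## 3. Main Results

### 3.1 A Residual Lyapunov Function for Composite Problems

**Theorem 3.1.** *Under Assumptions 2.3 and 2.4, for every $\eta\in(0,\eta_{\max})$,*
$$\mathbb E_kV_{k+1}\le V_k-\frac{\gamma}{\eta}\,c_k,\qquad \mathbb E_kW_{k+1}\le W_k-\gamma\eta\|u_k\|^2. \tag{7}$$

The proof is in Appendix A.3. The second inequality is the standard descent estimate of the EF21 literature. For EF21 with $r=0$ and equal smoothness constants, $2n\sqrt\epsilon\,V_k$ is exactly the function of Berg Thomsen et al. (2026). The first inequality shows that its monotonicity survives an arbitrary convex regularizer.

### 3.2 Convergence without Boundedness Assumptions

**Theorem 3.2.** *Let Assumptions 2.3 and 2.4 hold, and let $\eta\in(0,\eta_{\max})$. Define*
$$S:=\frac{2R^2}{\eta}+\frac{300}{\gamma^3}\Big(3q+\frac1A\Big)\mathbb EW_0,\qquad \Lambda:=3+\frac{L\eta}{A}.$$
*Then the iterates of (2) have the following properties.*

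1. *For every $k\ge0$,*
$$\mathbb E[F(x_k)-F_\star]\le\frac{S}{k+1}.$$
*On each fixed problem the left-hand side is $o(1/k)$.*
2. *For every $k\ge1$,*
$$\mathbb E\|P(x_k)\|^2\le\frac{4\Lambda S}{\gamma\eta\,k(k+1)}.$$
3. *The errors satisfy $\sum_k\mathbb E\|e_k\|<\infty$, and $x_k$ converges almost surely to a minimizer of $F$.*

The proof is in Appendix A.4. The domain, the level sets and the solution set may all be unbounded. We have not optimized the numerical constants.

### 3.3 EF21, Lazy Aggregation and MARINA

Write $e_k^{(i)}:=d_k^{(i)}-\nabla f^{(i)}(x_k)$ and $\Delta_k^{(i)}:=\nabla f^{(i)}(x_{k+1})-\nabla f^{(i)}(x_k)$. A *three-point compressor* with parameters $(A,B)$ is a rule for updating $d_k^{(i)}$ such that
$$\mathbb E_k\|e_{k+1}^{(i)}\|^2\le(1-A)\|e_k^{(i)}\|^2+B\|\Delta_k^{(i)}\|^2. \tag{8}$$
Besides EF21, we consider three methods.

- **LAG**, in the form of Richtárik et al. (2022), has a parameter $\zeta>0$. Agent $i$ keeps its estimate if $\|\nabla f^{(i)}(x_{k+1})-d_k^{(i)}\|^2\le\zeta\|\Delta_k^{(i)}\|^2$. Otherwise it sends its exact gradient.
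- **CLAG** uses the same test, but performs an EF21 update when the test fails.
- **MARINA** sets $d_{k+1}=g_{k+1}$ with probability $\pi\in(0,1)$. Otherwise it sets $d_{k+1}=d_k+\frac1n\sum_i\mathcal Q_k^{(i)}(\Delta_k^{(i)})$. The maps $\mathcal Q_k^{(i)}$ are independent and unbiased, with $\mathbb E\|\mathcal Q_k^{(i)}(z)-z\|^2\le\omega\|z\|^2$ for some $\omega>0$.

**Proposition 3.3.** *Let each $f^{(i)}$ be convex and $L^{(i)}$-smooth, let $L$ be the arithmetic mean of the $L^{(i)}$, and let the initial estimates be square-integrable. Every three-point compressor satisfies Assumption 2.4 with its own parameters and with*
$$G_k=\frac Ln\sum_{i=1}^n\frac{\|e_k^{(i)}\|^2}{L^{(i)}}.$$
*MARINA satisfies it with $G_k=\|e_k\|^2$. Valid parameters are the following.*

| Method | $A$ | $B$ |
|---|---|---|
| EF21 | $1-\sqrt\epsilon$ | $\epsilon/(1-\sqrt\epsilon)$ |
| LAG | $1$ | $\zeta$ |
| CLAG | $1-\sqrt\epsilon$ | $\max\{\zeta,\ \epsilon/(1-\sqrt\epsilon)\}$ |
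| MARINA | $\pi$ | $(1-\pi)\,\omega\max_iL^{(i)}/(nL)$ |

Theorem 3.2 therefore applies to all four methods. No similarity between the local functions is needed. For EF21 the conclusion is tight.

**Corollary 3.4.** *Consider EF21 under Assumptions 1.1 and 2.3, with convex $L^{(i)}$-smooth local functions, $L=\frac1n\sum_iL^{(i)}$, and exact or compressed initialization.*

1. *The iterates converge almost surely to a minimizer on every such instance if and only if*
$$0<\eta<\frac2L\cdot\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon}. \tag{9}$$
2. *At the midpoint of this interval, with absolute implied constants,*
$$\mathbb E[F(x_k)-F_\star]=O\!\left(\frac{LR^2+\mathbb EW_0}{(1-\sqrt\epsilon)\,k}\right),\qquad \mathbb E\|P(x_k)\|^2=O\!\left(\frac{L(LR^2+\mathbb EW_0)}{(1-\sqrt\epsilon)^2k^2}\right).$$
3. *For every $\eta$ satisfying (9) and every $k\ge1/(1-\sqrt\epsilon)$, some instance with $r=0$ and exact initialization has*
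$$F(x_k)-F_\star\ge\frac{LR^2}{10(1-\sqrt\epsilon)k}.$$

Both statements are proved in Appendix A.5. With exact initialization, $W_0=F(x_0)-F_\star$. This is at most $LR^2/2$ when $r=0$, so items 2 and 3 match up to an absolute constant. Compressed initialization adds at most $\frac{\sqrt\epsilon}{2n}\sum_i\|\nabla f^{(i)}(x_0)\|^2/L^{(i)}$ to $\mathbb EW_0$.

The endpoint of (9) is the limit of the optimal step size of Berg Thomsen et al. (2026) as the strong convexity parameter tends to zero. At $\eta=1/L$, condition (9) reads $\sqrt\epsilon<1/3$. The same constant is known for the nonlinear inexact Uzawa method on linear saddle-point systems (Cheng, 2000), where a warm-started inner solver plays the role of the compressor.

## 4. Conclusion

With convex local functions, EF21 has the basic convex guarantees of the proximal gradient method: convergent iterates, a last-iterate rate in terms of the initial data, and a faster rate for the squared residual. Compression costs a factor of order $1/(1-\sqrt\epsilon)$, which no constant step size avoids. The proof uses only the recursion (4), so it also covers lazy aggregation and MARINA. Convexity of the local functions cannot be replaced by convexity of their average.

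We have not determined the exact worst-case constant, or the exact exponent when only the average is convex. Stochastic local gradients are also outside the present analysis.

## Appendix A. Proofs

Throughout, $s:=\sqrt\epsilon$.

### A.1 Proof of Proposition 2.1

Let $\lambda:=\frac{2(1-s)}{(1+s)\eta}$, so that $\lambda\le L$. Take $f^{(i)}(x)=\frac{\lambda L^{(i)}}{2L}x^2$ and $\mathcal C(z)=(1+s)z$. The compressor is linear, so averaging the updates gives
$$d_{k+1}=-sd_k+(1+s)\lambda x_{k+1}.$$
Substituting $\eta d_k=x_k-x_{k+1}$ yields $x_{k+2}=(s-1)x_{k+1}+sx_k$. The characteristic roots are $-1$ and $s$. Hence
$$x_k=a(-1)^k+bs^k,\qquad a=\frac{sx_0-x_1}{1+s}.$$
We have $x_1=(1-\nu\eta\lambda)x_0$, with $\nu=1$ for exact initialization and $\nu=1+s$ for compressed initialization. In both cases $\nu\eta\lambda>1-s$, so $a\ne0$. ∎

### A.2 Proof of Proposition 2.2

We slowly inflate a gradient descent trajectory, and then show that admissible compressors produce it.

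**The functions.** Put $\alpha:=\min\{1/2,\ s\eta L/18\}$ and $\beta:=(\alpha/14)^2$. Fix an integer $j_0\ge1$ with $2^{-j_0}\le\eta L/3$, and let $m_0:=2^{j_0}$. Given $N$, choose $J$ with $2^J\ge m_0+N$. Index the coordinates by $j=j_0,\dots,J$, and set $\lambda_j:=2^{-j}$ and $H:=\operatorname{diag}(\lambda_j)$. Define
$$f(x)=\frac{\langle Hx,x\rangle}{2\eta},\qquad f^{(1)}(x)=f(x)+\frac L3\|x\|^2,\qquad f^{(2)}(x)=f(x)-\frac L3\|x\|^2.$$
The minimizer of $f$ is $0$. Every eigenvalue of either local Hessian has absolute value in $[L/3,L]$.

**A spectral estimate.** Let $y_m$ be the vector with coordinates $(1-\lambda_j)^m\lambda_j^{\beta/2}$. For $m_0\le m\le2^J$, take the index $j$ with $2^{j-1}<m\le2^j$. Then $\frac1{2m}<\lambda_j\le\frac1m$. Since $(1-1/m)^m\ge1/4$ for $m\ge2$,
$$(y_m)_j\ge\tfrac14\lambda_j^{\beta/2}. \tag{10}$$
Splitting the coordinates at $j$ and using $1-2^{-\beta}\ge\beta/2$ gives
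$$\|y_m\|^2\le\lambda_j^\beta\Big(\sum_{l\ge0}2^{-\beta l}+\sum_{l\ge1}2^{l}e^{-2^l}\Big)\le\lambda_j^\beta\Big(\frac2\beta+1\Big)\le\frac{3\lambda_j^\beta}{\beta}. \tag{11}$$
Therefore $\|Hy_m\|\ge\frac{1}{8m}\sqrt{\beta/3}\,\|y_m\|\ge\frac{\sqrt\beta}{14m}\|y_m\|$. Equivalently,
$$\frac\beta m\|y_m\|\le\alpha\|Hy_m\|. \tag{12}$$

**The trajectory.** Let $a_0:=0$ and $a_k:=\beta/(m_0+k)$ for $k\ge1$. Set $\rho_k:=\prod_{l<k}(1+a_l)$ and $x_k:=\rho_ky_{m_0+k}$. Then
$$x_{k+1}=(1+a_k)(I-H)x_k=x_k-\eta(g_k+e_k),$$
where $g_k=Hx_k/\eta$ and $e_k:=-\frac{a_k}{\eta}(I-H)x_k$. We have $e_0=0$, and (12) gives $\|e_k\|\le\alpha\|g_k\|$ for $k\le N$. Also $\|g_{k+1}\|\le2\|g_k\|$.

**The compressors.** We arrange by induction that $d_k^{(i)}=\nabla f^{(i)}(x_k)+e_k$ for both agents. This holds at $k=0$. If it holds at some $k<N$, then agent $i$ compresses $z=\Delta_k^{(i)}-e_k$, and
$$\|z\|\ge\frac L3\eta(1-\alpha)\|g_k\|-\alpha\|g_k\|\ge\frac{\eta L}{9}\|g_k\|.$$
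Hence $\|e_{k+1}\|\le2\alpha\|g_k\|\le s\|z\|$. Let $\mathcal C_k^{(i)}$ send this $z$ to $z+e_{k+1}$ and fix every other vector. This map satisfies Assumption 1.1 and produces the required $d_{k+1}^{(i)}$.

**The lower bound.** Take $m=m_0+N$ and the corresponding index $j$. The inequality $1+\beta/l\ge(1+1/l)^\beta$ gives $\rho_N\ge(m/(m_0+1))^\beta$. By (10),
$$\|x_N\|^2\ge(x_N)_j^2\ge\frac{m^\beta}{32(m_0+1)^{2\beta}},\qquad f(x_N)\ge\frac{(x_N)_j^2}{4\eta m}.$$
Finally, $R^2\le3/\beta$ by (11), and $N\le m\le(m_0+1)N$. Since $\beta$ and $m_0$ do not depend on $N$, both claims follow. ∎

### A.3 Proof of Theorem 3.1

We drop the index $k$ and write $x^+$ for $x_{k+1}$. The optimality condition of (2) is
$$\xi:=u-d\in\partial r(x^+),\qquad\text{so that}\qquad g+\xi=u-e. \tag{13}$$
Dividing (4) by $2\sqrt{AB}$ and using $G_k\ge\|e\|^2$ gives
$$\frac{\mathbb E_kG_{k+1}-G_k}{2\sqrt{AB}}\le-\frac{\|e\|^2}{2q}+\frac{qL}{2}c. \tag{14}$$

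**The inequality for $V$.** Let $p^+:=P(x^+)$ be the maximizer in (5) at $x^+$. Put
$$y:=x^+-tp^+,\qquad z:=u-p^+,\qquad\theta:=\frac{\eta}{t+\eta}=\frac1{1+q}.$$
We bound $\mathcal D(x)$ from below by testing (5) with $p:=p^++\theta z$.

Since $x-y=\eta u+tp^+=(t+\eta)p$, we have $x-tp=\theta x+(1-\theta)y$. Convexity of $r$ and the identity $(1-\theta)/t=\theta/\eta$ give
$$\frac{r(x)-r(x-tp)}t\ \ge\ \theta\,\frac{r(x)-r(x^+)}\eta+(1-\theta)\,\frac{r(x^+)-r(y)}t.$$
The subgradient inequality at $x^+$ gives
$$r(x^+)-r(y)\le t\langle\xi,p^+\rangle,\qquad r(x)-r(x^+)\ge\eta\langle\xi,u\rangle.$$
Combining these three inequalities,
$$\frac{r(x^+)-r(y)}t-\frac{r(x)-r(x-tp)}t\le\theta\langle\xi,p^+-u\rangle=-\theta\langle\xi,z\rangle.$$
Now add the remaining terms of (5). Using (13) and $\langle\Delta,u\rangle=-c/\eta$, we obtain
$$
\begin{aligned}
\mathcal D(x^+)-\mathcal D(x)&\le\langle\Delta,p^+\rangle+\theta\langle p^+-g-\xi,\ z\rangle+\frac{\theta^2}2\|z\|^2\\
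&=-\frac c\eta+\langle\theta e-\Delta,\ z\rangle-\frac{\theta(2-\theta)}2\|z\|^2\\
&\le-\frac c\eta+\frac{\|e-(1+q)\Delta\|^2}{2(1+2q)}\\
&\le-\frac c\eta+\frac{\|e\|^2}{2q}+\frac{1+q}2\|\Delta\|^2.
\end{aligned}
$$
The third line maximizes over $z$. The fourth applies convexity of the squared norm to $e/q$ and $-\Delta$, with weights proportional to $q$ and $1+q$.

Adding (14) and using $\|\Delta\|^2\le Lc$ gives
$$\mathbb E_kV_{k+1}-V_k\le-\frac c\eta+\frac{(1+2q)L}{2}c=-\frac\gamma\eta c.$$

**The inequality for $W$.** Smoothness of $f$, the subgradient inequality for $r$, and (13) give
$$
\begin{aligned}
F(x^+)-F(x)&\le-\eta\langle u-e,u\rangle+\frac{L\eta^2}2\|u\|^2\\
&\le-\eta\|u\|^2+\frac{\|e\|^2}{2qL}+\frac{(1+q)L\eta^2}{2}\|u\|^2.
\end{aligned}
$$
Add (14) divided by $L$, and use $c\le L\eta^2\|u\|^2$. The terms in $e$ cancel, and the coefficient of $\|u\|^2$ becomes $-\gamma\eta$. ∎

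### A.4 Proof of Theorem 3.2

A bar denotes expectation. By Theorem 3.1, the sequences $\bar V_k$ and $\bar W_k$ are finite, nonnegative and nonincreasing. The step-size condition gives $\eta L<2$ and $qL\eta\le1-\gamma$. Fix $N\ge1$ and set
$$S_N:=\sum_{k=0}^N\bar W_k,\qquad E_N:=\sum_{k=0}^N\bar G_k^{1/2}.$$

**Step 1: tails of the errors.** Let $M_k:=\min\{\bar V_k,L\bar W_k\}$. Summing (7) and using (3) gives
$$\sum_{j\ge k}\mathbb E\|u_j\|^2\le\frac{\bar W_k}{\gamma\eta},\qquad\sum_{j\ge k}\bar c_j\le\frac{\eta M_k}{\gamma}. \tag{15}$$
The definitions of $V_k$ and $W_k$ give $\bar G_k/A\le2qM_k$. Summing (4) therefore yields
$$\sum_{j\ge k}\bar G_j\le\frac{\bar G_k}A+q^2L\sum_{j\ge k}\bar c_j\le qM_k\Big(2+\frac{1-\gamma}\gamma\Big)\le\frac{2q}\gamma M_k. \tag{16}$$

**Step 2: tails of $V$.** By (3) and $\eta L<2$,
$$\|u_j+\Delta_j\|^2=\|u_j\|^2-\frac{2c_j}\eta+\|\Delta_j\|^2\le\|u_j\|^2.$$
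Thus (6) and (13) give
$$\mathcal D(x_{j+1})\le\tfrac12\|u_j+\Delta_j-e_j\|^2\le\|u_j\|^2+G_j.$$
Using (15), (16) and $\sqrt{AB}=qA$, we get
$$\sum_{j>k}\bar V_j\le\frac{\bar W_k}{\gamma\eta}\Big(1+2qL\eta+\frac{L\eta}A\Big)\le\frac{\Lambda\bar W_k}{\gamma\eta}. \tag{17}$$

**Step 3: $E_N$ in terms of $S_N$.** Sum (17) over $0\le k<N$. Then multiply (16) by $k$, use $M_k\le\bar V_k$, and sum over $1\le k\le N$. This gives
$$\sum_{j=1}^Nj\bar V_j\le\frac{\Lambda S_N}{\gamma\eta},\qquad\sum_{j=1}^Nj(j+1)\bar G_j\le\frac{4q\Lambda S_N}{\gamma^2\eta}. \tag{18}$$
Let $T:=24q\Lambda/\gamma^2$ and $w_j:=(j+T)(j+T+1)$. These weights satisfy
$$\sum_{j\ge0}\frac1{w_j}=\frac1T,\qquad w_j\le2j(j+1)+T(2T+1).$$
Apply the Cauchy–Schwarz inequality, then (18), and (16) at $k=0$ with $M_0\le L\bar W_0$:
$$
\eta E_N^2\le\frac\eta T\sum_{j=0}^Nw_j\bar G_j\le\frac{8q\Lambda}{\gamma^2T}S_N+(2T+1)\frac{2qL\eta}{\gamma}\bar W_0\le\frac{S_N}3+\frac{4T+2}\gamma\bar W_0. \tag{19}
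$$

**Step 4: $S_N$ in terms of $E_N$.** The maps $\operatorname{prox}_{\eta r}$ and $I-\eta\nabla f$ are nonexpansive. Hence every minimizer $z$ of $F$ satisfies
$$\|x_{k+1}-z\|\le\|x_k-z\|+\eta\|e_k\|. \tag{20}$$
By Minkowski's inequality,
$$\big(\mathbb E\|x_{k+1}-x_\star\|^2\big)^{1/2}\le R+\eta E_N\qquad(k\le N).$$
Smoothness and convexity of $f$, convexity of $r$, and (13) give
$$
\begin{aligned}
F(x_{k+1})-F_\star&\le\langle u_k-e_k,\ x_{k+1}-x_\star\rangle+\frac{L\eta^2}2\|u_k\|^2\\
&\le\frac{\|x_k-x_\star\|^2-\|x_{k+1}-x_\star\|^2}{2\eta}+\frac\eta2\|u_k\|^2+\|e_k\|\,\|x_{k+1}-x_\star\|,
\end{aligned}
$$
where the second line uses $L\eta-1\le1$. Take expectations, apply the Cauchy–Schwarz inequality to the last term, and sum over $0\le k<N$ using (15).

The remaining parts of $S_N$ are $F(x_0)-F_\star\le\bar W_0$ and, by (16),
$$\sum_{k\ge0}\frac{\bar G_k}{2L\sqrt{AB}}\le\frac{\bar W_0}{A\gamma}.$$
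Altogether,
$$
\begin{aligned}
S_N&\le\frac{R^2}{2\eta}+E_N(R+\eta E_N)+\Big(1+\frac1{2\gamma}+\frac1{A\gamma}\Big)\bar W_0\\
&\le\frac{R^2}\eta+\frac32\eta E_N^2+\frac{5}{2A\gamma}\bar W_0.
\end{aligned} \tag{21}
$$

**Step 5: closing the estimates.** Insert (19) into (21). Since $S_N$ is finite, the term $S_N/2$ can be moved to the left, and
$$S_N\le\frac{2R^2}\eta+\Big(\frac{288\,q\Lambda}{\gamma^3}+\frac{11}{A\gamma}\Big)\bar W_0\le S.$$
The last inequality uses $q\Lambda\le3q+1/A$. As $N$ is arbitrary, $\sum_k\bar W_k\le S$. By (19), also $\sum_k\bar G_k^{1/2}<\infty$.

**Step 6: the three claims.** The sequence $\bar W_k$ is nonincreasing and summable. Hence $(k+1)\bar W_k\le S$ and $k\bar W_k\to0$, which proves item 1.

Monotonicity of $\bar V_k$ and (18) give $\frac{k(k+1)}2\bar V_k\le\Lambda S/(\gamma\eta)$. Item 2 follows from (6).

For item 3, we have $\sum_k\mathbb E\|e_k\|\le\sum_k\bar G_k^{1/2}<\infty$. Almost surely, both $\sum_k\|e_k\|$ and $\sum_k(F(x_k)-F_\star)$ are therefore finite. On this event, (20) shows that $\|x_k-z\|$ converges for every minimizer $z$. In particular, $(x_k)$ is bounded and has a cluster point $\hat x$. Lower semicontinuity of $F$ makes $\hat x$ a minimizer. Taking $z=\hat x$ gives $x_k\to\hat x$. ∎

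### A.5 Proofs of Proposition 3.3 and Corollary 3.4

**Proposition 3.3.** The Cauchy–Schwarz inequality gives
$$\|e_k\|^2\le\Big(\frac1n\sum_iL^{(i)}\Big)\Big(\frac1n\sum_i\frac{\|e_k^{(i)}\|^2}{L^{(i)}}\Big)=G_k.$$
Each $f^{(i)}$ is convex and smooth, so its gradient is cocoercive. Averaging over the agents,
$$\frac1n\sum_i\frac{\|\Delta_k^{(i)}\|^2}{L^{(i)}}\le\frac1n\sum_i\langle\Delta_k^{(i)},x_{k+1}-x_k\rangle=c_k. \tag{22}$$
This is the only place where the upper bounds use convexity of the local functions. Multiplying (8) by $L/(nL^{(i)})$, summing over $i$ and applying (22) gives (4).

For EF21, Assumption 1.1 and Young's inequality give
$$\mathbb E_k\|e_{k+1}^{(i)}\|^2\le s^2\|e_k^{(i)}-\Delta_k^{(i)}\|^2\le s\|e_k^{(i)}\|^2+\frac{s^2}{1-s}\|\Delta_k^{(i)}\|^2.$$

In LAG and CLAG, an agent that keeps its estimate has $\|e_{k+1}^{(i)}\|^2\le\zeta\|\Delta_k^{(i)}\|^2$. An agent that communicates has zero error in LAG, and satisfies the EF21 bound in CLAG. Thus (8) holds with the stated parameters.

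For MARINA, independence, unbiasedness and (22) give
$$
\begin{aligned}
\mathbb E_k\|e_{k+1}\|^2&\le(1-\pi)\Big(\|e_k\|^2+\frac\omega{n^2}\sum_i\|\Delta_k^{(i)}\|^2\Big)\\
&\le(1-\pi)\Big(\|e_k\|^2+\frac{\omega\max_iL^{(i)}}n\,c_k\Big).
\end{aligned}
$$
This is (4) with the stated parameters. ∎

**Corollary 3.4.** For EF21 we have $q=s/(1-s)$, so $\eta_{\max}$ is the right endpoint of (9). Item 1 follows from Theorem 3.2 and Proposition 2.1.

At $\eta=\eta_{\max}/2$,
$$\gamma=\frac12,\qquad\frac1\eta\le\frac{2L}{1-s},\qquad3q+\frac1A\le\frac4{1-s},\qquad\Lambda\le4.$$
Substituting these values in Theorem 3.2 proves item 2.

For item 3 we use the Huber function of Drori and Teboulle (2014). Let $a:=LR/(2L\eta k+1)$ and
$$f(x)=\begin{cases}\frac L2x^2,&|x|\le a/L,\\[2pt] a|x|-\frac{a^2}{2L},&|x|\ge a/L.\end{cases}$$
Take $f^{(i)}=(L^{(i)}/L)f$, the identity compressor, and $x_0=R$. EF21 then coincides with gradient descent, and $x_j=R-j\eta a\ge a/L$ for $j\le k$. Therefore
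$$f(x_k)-f_\star=\frac{LR^2}{4L\eta k+2}.$$
Since $L\eta<2(1-s)$ and $(1-s)k\ge1$, the denominator is at most $10(1-s)k$. ∎
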